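# Continuation Values and Optimal Stopping: A Short Proof of the Contraction Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Stachurski study discounted optimal stopping problems whose rewards have finite expectations and obey an $n$-step moment bound tied to a geometric drift condition. They show that the Bellman and Jovanovic operators are contractions in explicit weighted supremum norms, and that the fixed points are the value function and the continuation value function. We give a short proof of this theorem under the same hypotheses. It consists of one inequality between the two weights, one telescoping sum and Banach's fixed point theorem, and it uses no result from the theory of optimal stopping. The argument also yields the $L_p$ version, which requires a stationary distribution and $p$-integrable rewards.

*Keywords:* Optimal stopping, continuation values, weighted supremum norms

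## 1. Introduction

A worker holding a wage offer, a firm contemplating exit and the owner of an American option must each decide when to stop waiting (see, e.g., McCall (1970), Jovanovic (1982), and Dixit and Pindyck (1994)). Such problems can be solved by iterating on values with the Bellman operator, or on continuation values with the Jovanovic operator. The main theorem of Ma and Stachurski (2017b), henceforth MS, justifies both methods for a large class of unbounded rewards. Under a moment bound and a drift condition (assumption 3.1 below), each operator is a contraction in an explicit weighted norm, and its fixed point is the function one wants to compute.

The proof in MS starts from the value function. It derives the Bellman equation from a general optimal stopping theorem in Peskir and Shiryaev (2006), and it uses a series of moment estimates to place the value and continuation value functions in the weighted spaces. Contractivity comes from a drift computation and the weighted contraction theorem of Boyd (1990). The earlier result for the Jovanovic operator in Ma and Stachurski (2017a) relies on the same stopping theorem.

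Here we start from the fixed point. A single inequality between the weights makes both operators contractions, so the Bellman operator has a fixed point. The same inequality justifies taking expectations in a telescoping sum, which shows that this fixed point is the value function. Measurability of the value function, its growth bound and the Bellman equation then need no separate proof.

The theorems are due to MS, and the tools we use are classical. The weights and the factorization of the two operators come from MS, and our key inequality is a variant of their display (25). Ma and Stachurski (2021) and Peng, Stachurski, Yang and Yang (2026) develop such factorizations in general. Weighted norms in dynamic programming go back to Lippman (1975) and Wessels (1977), and van Nunen and Wessels (1978) already replaced multi-step conditions by one-step contraction. Verifying a candidate solution by iterating the Bellman equation is standard (see, e.g., Stokey et al. (1989) and Ma, Stachurski and Toda (2022)). Our telescoping identity is a discounted form of Dynkin's formula (Meyn and Tweedie (2009), chapter 11). The $L_2$ theory is due to Tsitsiklis and Van Roy (1999). Our contribution is to combine these ideas so that most steps of the existing proof become unnecessary.

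Section 2 describes the problem. Section 3 proves the main theorem and states two companion results, whose proofs are in the appendix. Section 4 compares the argument with earlier ones.

## 2. Set Up

We first fix notation and then define the stopping problem and its operators.

### 2.1. Preliminaries

Let $(\mathsf Z,\mathscr B)$ be a measurable space and let $m\mathscr B$ be its real-valued measurable functions. Write $a\vee b:=\max\{a,b\}$. Empty sums are zero, and inequalities between functions are pointwise.

For measurable $w\colon\mathsf Z\to(0,\infty)$, put $\|f\|_w:=\sup_z|f(z)|/w(z)$ and $b_w\mathsf Z:=\{f\in m\mathscr B:\|f\|_w<\infty\}$. This space is complete, because $f\mapsto f/w$ maps it isometrically onto the bounded measurable functions. A *contraction of modulus* $\rho<1$ is a $\rho$-Lipschitz self-map. By Banach's theorem, a contraction on a nonempty complete metric space has exactly one fixed point.

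Let $P$ be a stochastic kernel on $\mathsf Z$ and write $Pf(z):=\int f(z')P(z,\mathrm dz')$, with $P^0f:=f$. Under $\mathbb P_z$, the process $\{Z_t\}$ is a Markov chain with kernel $P$ started at $z$, and $\{\mathscr F_t\}$ is its natural filtration. Thus
$$\mathbb E_z f(Z_t)=P^tf(z)\quad\text{and}\quad \mathbb E_z[f(Z_{t+1})\mid\mathscr F_t]=Pf(Z_t)$$
whenever the random variable on the left is nonnegative or integrable.

### 2.2. Optimal Stopping

Fix a discount factor $\beta\in(0,1)$, a flow reward $c\in m\mathscr B$ and a terminal reward $r\in m\mathscr B$. Let $\mathscr M$ be the set of almost surely finite stopping times. For $\tau\in\mathscr M$, set
$$Y_\tau:=\sum_{t<\tau}\beta^tc(Z_t)+\beta^\tau r(Z_\tau).$$
The *value function* and the *continuation value function* are
$$v^*(z):=\sup_{\tau\in\mathscr M}\mathbb E_zY_\tau\quad\text{and}\quad\psi^*:=c+\beta Pv^*.$$
That these are well defined will be part of what we prove. Following MS, let
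$$Lv:=c+\beta Pv\quad\text{and}\quad R\psi:=r\vee\psi.$$
The *Bellman operator* is $T:=RL$ and the *Jovanovic operator* is $Q:=LR$. Note that $\psi^*=Lv^*$.

## 3. Contraction and Optimality

We begin with a lemma that involves no norm, and then apply it in weighted spaces and in $L_p$.

### 3.1. General Theory

A solution of the Bellman equation with finite discounted expectations must be the value function.

**Lemma 3.1.** *Let $v\in m\mathscr B$ and $z\in\mathsf Z$. Suppose that*
$$\sum_{t\ge0}\beta^tP^t\big(|r|+|c|+|v|\big)(z)<\infty\tag{1}$$
*and that $v(Z_t)=Tv(Z_t)$ holds $\mathbb P_z$-almost surely for every $t\ge 0$. Then every $Y_\tau$ with $\tau\in\mathscr M$ is $\mathbb P_z$-integrable, and $v^*(z)=v(z)$.*

*Proof.* For $\tau\in\mathscr M$, telescoping gives
$$v(Z_0)-Y_\tau=\sum_{t<\tau}\beta^t\big[v(Z_t)-c(Z_t)-\beta v(Z_{t+1})\big]+\beta^\tau(v-r)(Z_\tau).$$
The absolute values of the terms on the right sum to at most $2\sum_t\beta^t(|r|+|c|+|v|)(Z_t)$, which is integrable by (1). So $Y_\tau$ is integrable and we may take expectations term by term. Since $\{t<\tau\}\in\mathscr F_t$, the Markov property replaces $v(Z_{t+1})$ by $Pv(Z_t)$, leaving
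$$v(z)-\mathbb E_zY_\tau=\sum_{t\ge0}\beta^t\,\mathbb E_z\big[\mathbb 1\{t<\tau\}(v-Lv)(Z_t)\big]+\mathbb E_z\big[\beta^\tau(v-r)(Z_\tau)\big].\tag{2}$$
Along the path we have $v=r\vee Lv$, so every term on the right is nonnegative. Hence $v^*(z)\le v(z)$.

Now take $\tau:=\min\{t: v(Z_t)=r(Z_t)\text{ or }t=N\}$. Before $\tau$ we have $v\ne r$ and therefore $v=Lv$, so the sum in (2) vanishes. The last term is at most $\beta^NP^N(v-r)(z)$, which tends to zero as $N\to\infty$ by (1). Hence $v^*(z)\ge v(z)$. $\square$

The cutoff at $N$ is needed because the supremum may not be attained. For example, if $c\equiv0$ and $r\equiv-1$, then $v^*\equiv0$, while every $\tau\in\mathscr M$ has a negative payoff.

### 3.2. Weighted Supremum Norm

The hypothesis below is assumption 3.1 of MS, together with the finiteness convention in their footnote 5.

**Assumption 3.1.** For some measurable $g\colon\mathsf Z\to\mathbb R_+$, some integer $n\ge0$ and some nonnegative constants $a_1,\dots,a_4,m,d$ with $\beta m<1$,
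$$P^n|r|\le a_1g+a_2,\qquad P^n|c|\le a_3g+a_4,\qquad Pg\le mg+d.\tag{3}$$
In addition, $P^t|r|$ and $P^t|c|$ are finite for $1\le t\le n-1$.

Thus $g$ has to dominate the rewards only after $n$ transitions. The earlier dates enter the weights through
$$h:=\sum_{t=1}^{n-1}P^t|r|+\sum_{t=0}^{n-1}P^t|c|.$$
Given constants $m',d'>0$, the weights of MS are
$$\ell:=m'h+g+d'\quad\text{and}\quad\kappa:=\ell+m'|r|.$$

**Theorem 3.1** (Ma and Stachurski)**.** *Let assumption 3.1 hold, and fix any $\rho$ in the nonempty interval $(\beta(1\vee m),1)$. The constants $m',d'>0$ can be chosen so that*

1. *$Q$ is a contraction of modulus $\rho$ on $(b_\ell\mathsf Z,\|\cdot\|_\ell)$, and $\psi^*$ is its unique fixed point there;*
2. *$T$ is a contraction of modulus $\rho$ on $(b_\kappa\mathsf Z,\|\cdot\|_\kappa)$, and $v^*$ is its unique fixed point there.*

The assumption enters only through the following inequality.

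**Lemma 3.2.** *Under the hypotheses of theorem 3.1, there exist $m',d'>0$ such that*
$$\beta\big(m'|c|+P\kappa\big)\le\rho\,\ell.\tag{4}$$

*Proof.* Let $a:=a_1+a_2+a_3+a_4$. Choose $\lambda$ with $1\vee m<\lambda<\rho/\beta$, and then $m'>0$ with $\lambda(1+am')\le\rho/\beta$. Put $d':=1+d/(\lambda-1)$ and $G:=g+d'$. Since $G\ge1\vee g$ and $d+d'\le\lambda d'$, the bounds in (3) give
$$PG\le\lambda G\quad\text{and}\quad P^{n\vee1}|r|+P^n|c|\le\lambda aG.$$
(When $n=0$, use $P|r|\le(a_1+a_2)PG$.) Shifting the summation indices in $h$ shows that, for every $n\ge0$,
$$|c|+P(h+|r|)=h+P^{n\vee1}|r|+P^n|c|.$$
As $\kappa=m'(h+|r|)+G$, it follows that
$$m'|c|+P\kappa\le m'h+\lambda(1+am')G\le(\rho/\beta)(m'h+G)=(\rho/\beta)\,\ell.\qquad\square$$

*Proof of theorem 3.1.* Take $m'$ and $d'$ from lemma 3.2. By (4), we have $c\in b_\ell\mathsf Z$ and $\beta P|f|\le\rho\|f\|_\kappa\,\ell$ for all $f\in b_\kappa\mathsf Z$. Also, $r\in b_\kappa\mathsf Z$, $\ell\le\kappa$ and $|r\vee\psi-r\vee\phi|\le|\psi-\phi|$. Therefore
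$$L\colon b_\kappa\mathsf Z\to b_\ell\mathsf Z\ \text{ is $\rho$-Lipschitz}\quad\text{and}\quad R\colon b_\ell\mathsf Z\to b_\kappa\mathsf Z\ \text{ is $1$-Lipschitz}.\tag{5}$$
So $T=RL$ and $Q=LR$ are contractions of modulus $\rho$, and each has a unique fixed point. Let $v$ be that of $T$. Then $Lv$ is that of $Q$, since $QLv=LTv=Lv$.

By (4) again, $\beta P\kappa\le\rho\kappa$, and hence $\beta^tP^t\kappa\le\rho^t\kappa$ for all $t$. Since $r$, $c$ and $v$ lie in $b_\kappa\mathsf Z$, condition (1) holds at every $z$. Lemma 3.1 gives $v=v^*$, and so $Lv=\psi^*$. $\square$

### 3.3. The $L_p$ Case and Convergence Rates

Lemma 3.1 also gives the second contraction theorem of MS. Here $\|\cdot\|_p$ is the norm of $L_p(\pi)$, and functions that agree $\pi$-almost everywhere are identified.

**Assumption 3.2.** There is a probability measure $\pi$ with $\pi P=\pi$, and $r,c\in L_q(\pi)$ for some $q\in[1,\infty)$.

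**Theorem 3.2** (Ma and Stachurski)**.** *Let assumption 3.2 hold and let $1\le p\le q$. Then $Q$ and $T$ are contractions of modulus $\beta$ on $L_p(\pi)$, with unique fixed points $\psi^*$ and $v^*$ respectively.*

The rate comparisons in propositions 3.3 and 3.5 of MS come from the same Lipschitz bounds.

**Proposition 3.1.** *Let assumption 3.1 hold, with $\rho$, $\ell$ and $\kappa$ as constructed above. For all $t\ge0$, $\psi\in b_\ell\mathsf Z$ and $v\in b_\kappa\mathsf Z$,*
$$\|Q^{t+1}\psi-\psi^*\|_\ell\le\rho\,\|T^tR\psi-v^*\|_\kappa\quad\text{and}\quad\|T^{t+1}v-v^*\|_\kappa\le\|Q^tLv-\psi^*\|_\ell.$$
*If instead assumption 3.2 holds and $1\le p\le q$, the same bounds hold for $\psi,v\in L_p(\pi)$, with both norms replaced by $\|\cdot\|_p$ and $\rho$ replaced by $\beta$.*

## 4. Comparison with Earlier Proofs

Table 1 sets the proof of theorem 3.1 beside that of MS.

**Table 1.** Steps in the two proofs

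| Step | MS | This paper |
|---|---|---|
| Drift of the weights | Their display (25), written for $n\ge1$ | Lemma 3.2, for all $n\ge0$ |
| Contractivity | Boyd's three conditions for $Q$, then an analogous argument for $T$ | One Lipschitz bound each for $L$ and $R$ |
| $v^*\in b_\kappa\mathsf Z$ and $\psi^*\in b_\ell\mathsf Z$ | Moment estimates at every date (their lemma 5.4) | No separate step |
| $v^*=Tv^*$ | Theorem 1.11 of Peskir and Shiryaev (2006), through their lemma 5.5 | The telescoping sum in lemma 3.1 |

The main saving is in the last two rows. To show directly that $v^*$ solves the Bellman equation, one has to work with a supremum over uncountably many stopping times. The usual tool is the Snell envelope, built from essential suprema and supermartingales. Identity (2) treats one stopping time at a time, and compares its payoff with a function already known to be measurable and $\kappa$-bounded.

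General dynamic programming theories offer other routes, but they leave both of our steps to be done. The weighted norm theory of Markov control processes (see, e.g., Hernández-Lerma and Lasserre (1999), chapter 8) takes a one-step drift inequality as a hypothesis, so it needs a result like lemma 3.2. One must also recast stopping as a control problem and pass from policies that may never stop to finite stopping times. The abstract theories of Sargent and Stachurski (2023) and Peng, Stachurski and Yeh (2026) define the value function as a supremum of fixed points of policy operators. Equating that object with the supremum over all of $\mathscr M$ takes an argument such as lemma 3.1.

## Appendix: Remaining Proofs

*Proof of theorem 3.2.* Since $\pi$ is a probability measure, $r,c\in L_p(\pi)$. Jensen's inequality and stationarity give
$$\int(P|f|)^p\,\mathrm d\pi\le\int P(|f|^p)\,\mathrm d\pi=\|f\|_p^p.$$
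So $L$ and $R$ are well-defined self-maps of $L_p(\pi)$, with Lipschitz constants $\beta$ and $1$. Hence $T$ and $Q$ are contractions of modulus $\beta$. Let $v\in m\mathscr B$ represent the fixed point of $T$. As before, $Lv$ is the fixed point of $Q$.

Let $f:=|r|+|c|+|v|$, and let $B$ be the $\pi$-null set on which $Tv$ is undefined or differs from $v$. By stationarity,
$$\int\sum_{t\ge0}\beta^tP^tf\,\mathrm d\pi=\frac{\|f\|_1}{1-\beta}<\infty\quad\text{and}\quad\int\mathbb P_z\{Z_t\in B\}\,\pi(\mathrm dz)=0\ \text{ for all }t.$$
Thus lemma 3.1 applies at every $z$ outside some $\pi$-null set $D$, and $v^*=v$ off $D$. Stationarity also gives $P(z,D)=0$ for $\pi$-almost every $z$. Hence $\psi^*=Lv$ almost everywhere, whatever values are assigned to $v^*$ on $D$. $\square$

*Proof of proposition 3.1.* Regrouping the factors gives $Q^{t+1}=LT^tR$ and $T^{t+1}=RQ^tL$. Moreover, $\psi^*=Lv^*$ and $v^*=Tv^*=R\psi^*$. Therefore
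$$Q^{t+1}\psi-\psi^*=L(T^tR\psi)-Lv^*\quad\text{and}\quad T^{t+1}v-v^*=R(Q^tLv)-R\psi^*.$$
Now apply (5), or the corresponding $L_p$ bounds from the preceding proof. $\square$
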